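# A multilevel approach for minimax estimation of nested expectations with an arbitrary outer function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a nested expectation $\mathbb E f(\mathbb E[Y\mid X])$ from $n$ inner samples, which may be divided among outer scenarios in a fully adaptive manner. We assume only that the conditional means lie in a cube and that the conditional variances are bounded. For every continuous $f$ and every $n$, we determine the minimax root mean square error up to a factor that depends on the dimension alone. The answer is a deterministic approximation functional of $f$, and it is attained by a multilevel template whose resolution varies with location. For convex functions of one variable, we derive a formula in second differences that is accurate within a factor of order $\sqrt{\log\log\log n}$, and show that this factor is sharp. We also characterize the functions of a mean that have an unbiased estimator with bounded variance and bounded expected cost.

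## 1 Introduction

Many quantities in machine learning are averages, over random scenarios, of a nonlinear function of a mean that must itself be simulated. Examples include the shortfall of a policy's value across random environments, the Bayes error under repeated labelling, and the value of information in a decision problem. Such nested expectations are studied in risk measurement [12], probabilistic programming [19] and conditional stochastic optimization [14].

Multilevel Monte Carlo (MLMC) [9] is the standard method. It takes a few inner samples from many scenarios, and corrects the bias using many inner samples from a few scenarios. With $n$ samples in total, its error is of order $n^{-1/2}$ for a smooth outer function $f$, and at most of order $n^{-1/2}\log n$ for a Lipschitz one. An adaptive algorithm has more freedom, since it can abandon a scenario once its mean appears to lie in a region where $f$ is easy to handle.

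We ask for the best error that an adaptive algorithm can guarantee for a *given* outer function. Worst-case rates over smoothness classes do not answer this question. A recent preprint [1] exhibits two convex functions that have the same largest change of slope over intervals of each length, but different adaptive minimax costs. Any answer must therefore record where the nonlinearity lies at each scale, and how these locations are related.

We decompose $f$ into blocks, each of which is smooth at a scale that varies over the domain. Every block has a price at every point, and a decomposition is charged for the point where its total price is largest. A decomposition yields an estimator. The harder direction is the converse, in which we extract a decomposition from an arbitrary adaptive algorithm.

We make three contributions. First, we show that the best trade-off between approximation error and price equals the minimax error up to constants, for all continuous $f$ and all $n$. Second, for convex $f$ on an interval, we evaluate this trade-off within a factor of order $\sqrt{\log\log\log n}$. The factor is attained by a convex function whose minimax error has order $n^{-1/2}\log\log\log n$. Third, we prove that the rate $n^{-1/2}$ is attainable exactly when $f$ of a mean can be estimated without bias at bounded variance and expected cost. The decompositions give a necessary and sufficient condition for both.

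**Related work.** In [3] and [11], the authors allocate inner samples adaptively to estimate loss probabilities, under regularity assumptions on the distribution of the conditional mean. In [10], the value of information is estimated at rate $n^{-1/2}$ under a margin condition. We make no assumption of either kind. In [23], the authors give upper bounds for repeated nesting with smooth or Lipschitz functions. We treat one level of nesting, and obtain matching bounds for each function.

In [15], the authors determine the adaptive cost of estimating the fraction of positive coins in a population under a gap promise. Their lower bound reduces the problem to an inequality for one coin, and so does ours. The closest work is [1], which also discusses earlier results for the absolute value, convex Lipschitz classes and fixed jumps of the derivative. Its adaptive analysis combines perturbations at several scales around one point. The lower bound in our Corollary 1 is of this type, and we do not claim that idea. Corollary 2 shows that this single-point bound is not always tight.

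In [2], building on [16, 20], the authors construct unbiased estimators for smooth functions of a mean. In [13, 17], the speed of a Bernoulli factory is related to smoothness. Our characterization concerns real-valued outputs with bounded variance, and determines the optimal product of cost and second moment up to constants.

Our proofs use the duality between two-point bounds and estimators of linear functionals [5, 18]. They also use the likelihood-ratio calculation by which [24] bounds two derivatives of the expectation of a bounded statistic of a bounded episode. We apply it after a cutoff that depends on the parameter.

Section 2 sets up the problem, and Section 3 describes the template. Section 4 states the main theorem, Section 5 gives the two applications, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\Theta=[-\frac12,\frac12]^d$, and let $f:\Theta\to\mathbb R$ be a known continuous function. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

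A *scenario* is a probability law $P$ on $\mathbb R^d$ whose mean $\theta(P)$ lies in $\Theta$ and whose coordinates have variance at most one. It plays the role of the conditional law of $Y$ given $X$. A *population* $\Pi$ is a distribution over scenarios, and the target is
$$\Psi(\Pi)=\mathbb E_{P\sim\Pi}\,f(\theta(P)).$$
The *coin* with mean $x\in\Theta$ is the scenario on $\{-1,1\}^d$ with independent coordinates and mean $x$. We write $\mathbb P_x$ and $\mathbb E_x$ for sampling from it.

Hidden scenarios $P_1,P_2,\ldots$ are drawn independently from $\Pi$. At each step, an algorithm chooses an index $a$ and receives a fresh sample from $P_a$. The choice may depend on all earlier observations and on a random seed. The algorithm eventually stops and returns $\hat\Psi$. It has *budget* $n$ if its expected number of samples is at most $n$ under every population.

**Definition 1 (minimax error).** With the infimum taken over algorithms of budget $n$, let
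$$R_n(f)=\inf\ \sup_\Pi\ \big(\mathbb E(\hat\Psi-\Psi(\Pi))^2\big)^{1/2}.$$
Let $R_n^{\rm c}(f)\le R_n(f)$ be the same quantity when only populations of coins are allowed.

A *procedure* $(T,H)$ works on a single scenario. It samples until a randomized stopping time $T\ge1$, and returns a real number $H$ determined by those samples and its seed. For a procedure applied to coins, we write
$$m(x)=\mathbb E_xH,\qquad e(x)=\mathbb E_x(T+H^2).$$

## 3 Multilevel template

The template needs a decomposition of $f$ into blocks and an unbiased procedure for each block.

**Definition 2 (block).** A block is a triple $(h,\sigma,\rho)$ with $h\in C^2(\Theta)$ and 1-Lipschitz functions $\sigma,\rho:\Theta\to(0,1]$, where $\rho\le\sigma$ and the following hold at every $x\in\Theta$.

**(A1)** $|\nabla^kh(x)|\le\sigma(x)^{-1-k}$ for $k=0,1,2$.

**(A2)** With $G_j=\{y\in\Theta:\rho(y)\ge2^{-j}\}$ and $\operatorname{dist}(x,\emptyset)=\infty$,
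$$\sum_{j\ge0:\ 2^{-j}>\sigma(x)}\exp\big(-4^j\operatorname{dist}(x,G_j)^2\big)\le1.$$

Here $\sigma(x)$ is the scale at which $h$ is smooth near $x$, and $\rho(x)$ is the accuracy to which a mean near $x$ will be located. Condition (A2) limits the chance of concluding too early that this accuracy has been reached. It is a discrete form of the Kolmogorov–Petrovsky test, and reflects the iterated-logarithm cost of sequential testing [6]. It holds trivially when $\sigma=\rho$ is constant.

A *decomposition* consists of $b\in\mathbb R$ and countably many blocks $(h_i,\sigma_i,\rho_i)$ with weights $w_i\ge0$. Its *price* and *bias* are
$$K=\sup_{x\in\Theta}\sum_i\frac{w_i}{\rho_i(x)^2},\qquad \varepsilon=\sup_{x\in\Theta}\Big|f(x)-b-\sum_iw_ih_i(x)\Big|.$$
We require $K<\infty$. Then $\sum_iw_i\le K$, and the series $\sum_i w_ih_i$ converges absolutely. Define
$$\gamma_n(f)=\inf_{\text{decompositions}}\Big(\varepsilon+\frac K{\sqrt n}\Big).\tag{1}$$

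To estimate a block, we use *location estimates*. A level-$j$ location estimate is a point $\hat x\in\Theta$, computed from $O(4^j)$ samples of a scenario with mean $\theta$, such that
$$\mathbb P(2^j|\hat x-\theta|\ge z)\lesssim e^{-z^2}\qquad\text{for all }z\ge0.\tag{2}$$
Appendix A.1 gives a construction. We also use the truncated tangents
$$L_{j,x}(u)=\mathbf 1\{\sigma(x)\ge2^{-j}\}\,\big(h(x)+\langle\nabla h(x),u-x\rangle\big),\qquad L_{-1,x}=0.$$

**Algorithm 1 (estimation of one block)**

1. **Input:** a block $(h,\sigma,\rho)$ and one scenario. Set $H=0$ and $q_0=1$.
2. **For** $j=0,1,2,\ldots$:
   - From disjoint fresh samples, compute a mean $\bar Y$ of $4^j$ samples and two level-$j$ location estimates $x,x''$. If $j\ge1$, also compute a level-$(j-1)$ estimate $x'$.
   - Set $\Delta_j=L_{j,x}(\bar Y)-L_{j-1,x'}(\bar Y)$, and add $\Delta_j/q_j$ to $H$.
   - Set $F_j=\mathbf 1\{\rho(x'')\ge2^{-j}\}$ and $q_{j+1}=8^{-F_j}q_j$.
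   - Leave the loop with probability $1-8^{-F_j}$.
3. **Output:** $H$.

Given a decomposition and an intensity $\lambda>0$, the template draws independent counts $N_i\sim\mathrm{Poisson}(\lambda w_i)$. It runs Algorithm 1 for block $i$ on $N_i$ new scenarios, obtaining outputs $H_{i,a}$, and returns
$$\hat\Psi=b+\frac1\lambda\sum_i\sum_{a=1}^{N_i}H_{i,a}.\tag{3}$$

## 4 Main results

The first two propositions show that blocks and procedures can be converted into each other. The third reduces an adaptive algorithm to a procedure. All three are proved in Appendix A.

**Proposition 1 (blocks to procedures).** There is $C_1=C_1(d)$ such that, on every scenario with mean $\theta$, Algorithm 1 satisfies
$$\mathbb EH=h(\theta),\qquad \mathbb E(T+H^2)\le C_1\rho(\theta)^{-2}.$$

**Proposition 2 (procedures to blocks).** Suppose that a procedure has $e(x)<\infty$ for all $x\in\Theta$. Then there are blocks and nonnegative weights such that, for all $x\in\Theta$,
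$$m(x)=\sum_iw_ih_i(x),\qquad\sum_iw_i\rho_i(x)^{-2}\lesssim e(x).$$

**Proposition 3 (algorithms to procedures).** For every $n\ge1$ and $\eta>0$, there are $b\in\mathbb R$, $w\ge0$ and a procedure such that
$$|f(x)-b-wm(x)|+\frac{w\,e(x)}{\sqrt n}\le16R^{\rm c}_n(f)+\eta\qquad\text{for all }x\in\Theta.$$

Together they determine the minimax error.

**Theorem 1.** For every continuous $f:\Theta\to\mathbb R$ and every $n\ge1$,
$$R_n(f)\asymp R^{\rm c}_n(f)\asymp\gamma_n(f).$$
The constants depend only on $d$.

*Proof.* Take a decomposition with bias $\varepsilon$ and price $K$. If $K=0$, return $b$. Otherwise, Proposition 1 shows that (3) has bias at most $\varepsilon$, variance at most $C_1K/\lambda$, and expected cost at most $\lambda C_1K$. The choice $\lambda=n/(C_1K)$ gives error at most $\varepsilon+C_1K/\sqrt n$. Hence $R_n(f)\lesssim\gamma_n(f)$.

Conversely, apply Proposition 2 to the procedure from Proposition 3, and multiply all weights by $w$. Letting $\eta\downarrow0$ gives $\gamma_n(f)\lesssim R_n^{\rm c}(f)$. ∎

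**Remark 1.** Ordinary MLMC corresponds to constant functions $\sigma_i=\rho_i=2^{-i}$. For a 1-Lipschitz $f$, each difference of consecutive dyadic mollifications then has price $O(1)$, which recovers the bound $n^{-1/2}\log n$. Variable resolution lets different blocks be expensive at different points. In (1), the supremum over points is taken after the sum over blocks, as in generic chaining [25].

**Remark 2.** The template never uses samples from one scenario to decide how to treat another. Such adaptivity therefore improves the minimax error by at most a constant factor. The theorem also shows that arbitrary noise with bounded variance is no harder than coins, up to constants.

**Remark 3.** The same rate holds with a hard budget and fixed confidence. Run (3) with budget $n/20$ and abort if it needs more than $n$ samples. The Markov and Chebyshev inequalities give error $O(\gamma_n(f))$ with probability $0.9$. The two-point argument in Appendix A.4 shows that an error $\gtrsim\gamma_n(f)$ has probability at least $1/4$ under some population.

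## 5 Applications

### 5.1 Convex outer functions

Let $d=1$ and let $f$ be convex. Write $\omega$ for its modulus of continuity and $D(x)=\frac12-|x|$ for the distance to the boundary. For $0<r\le D(x)$, set
$$\beta(x,r)=\frac{f(x+r)+f(x-r)-2f(x)}r.$$
This is nonnegative and nondecreasing in $r$. Define
$$\Gamma_n(f)=\sqrt n\,\omega(n^{-1/2})+\sup_{x\in\Theta}\Big(\sum_{j:\ n^{-1/2}\le2^{-j}\le D(x)}\beta(x,2^{-j})^2\Big)^{1/2},$$
and let $\ell_n=\log\log\log(n+10^7)$. The next two lemmas bound $\gamma_n(f)$ from below and above. Their proofs are in Appendix B.

**Lemma 1.** We have $\omega(n^{-1/2})\le5\gamma_n(f)$. Further, let $r_k=4^{1-k}r_1$ for $1\le k\le M$, with $r_M\ge n^{-1/2}$. Consider a walk $X_k=X_{k-1}+r_k\xi_k$ in $\Theta$ with a fixed starting point. Suppose that, given the past, $\xi_k$ equals each of $\pm1$ with probability $p_k/2$ and equals zero otherwise. Suppose also that $p_k\le\frac12$, and that the nonzero $p_k$ are nonincreasing along every path. Then
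$$\mathbb E\sum_{k:\,p_k>0}\sqrt{p_k}\,\beta(X_{k-1},r_k)\lesssim\sqrt n\,\gamma_n(f).$$

**Lemma 2.** We have $\sqrt n\,\gamma_n(f)\lesssim\sqrt{\ell_n}\,\Gamma_n(f)$.

**Corollary 1.** For every continuous convex $f$ and every $n\ge1$,
$$\frac{\Gamma_n(f)}{\sqrt n}\lesssim R_n(f)\lesssim\frac{\sqrt{\ell_n}\,\Gamma_n(f)}{\sqrt n}.$$

*Proof.* The upper bound follows from Lemma 2 and Theorem 1.

For the lower bound, fix an $x$ at which the sum in $\Gamma_n(f)$ is positive. Let $r_1,r_2,\ldots$ be every second scale in this sum, starting with the largest. By monotonicity, $S=\sum_k\beta(x,r_k)^2$ is at least half of the full sum.

Start the walk at $x$. Use $p_k=\beta(x,r_k)^2/(2S)$ until its first jump, and $p_k=0$ afterwards. With probability at least $1/2$ it never jumps, so Lemma 1 gives $\sqrt S\lesssim\sqrt n\,\gamma_n(f)$. The first claim of Lemma 1 bounds the other term in $\Gamma_n(f)$, and Theorem 1 finishes the proof. ∎

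The factor $\sqrt{\ell_n}$ cannot be reduced. Appendix B.3 constructs the following example.

**Corollary 2.** There is a continuously differentiable, convex, 1-Lipschitz $f$ such that, for all large $n$,
$$\Gamma_n(f)\asymp\sqrt{\log\log\log n},\qquad R_n(f)\asymp\frac{\log\log\log n}{\sqrt n}.$$

### 5.2 Unbiased estimation of a function of a mean

We return to arbitrary $d$ and continuous $f$. Let $K^*(f)$ be the infimum of the prices of decompositions with zero bias. Let
$$V(f)=\inf\Big(\sup_P\mathbb ET\cdot\sup_P\mathbb E(H-b)^2\Big)^{1/2},$$
where the infimum is over $b\in\mathbb R$ and procedures with $\mathbb EH=f(\theta(P))$ for every scenario $P$. Define $V^{\rm c}(f)$ in the same way for coins. Empty infima are infinite. The following lemma is proved in Appendix C.

**Lemma 3.** If $S=\sup_n\sqrt nR^{\rm c}_n(f)$ is finite, then there are $b\in\mathbb R$, $w\ge0$ and a procedure with $f=b+wm$ and $we\le16S$ on $\Theta$.

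**Corollary 3.** For every continuous $f$,
$$V(f)\asymp V^{\rm c}(f)\asymp K^*(f)\asymp\sup_n\sqrt n\,R_n(f).$$
In particular, an unbiased estimator with uniformly bounded variance and expected cost exists if and only if $K^*(f)<\infty$. This holds if and only if $R_n(f)=O(n^{-1/2})$.

*Proof.* Theorem 1 gives $\sqrt nR_n(f)\lesssim K^*(f)$. Lemma 3 and Proposition 2 give $K^*(f)\lesssim\sup_n\sqrt nR_n(f)$.

Given a decomposition with zero bias, price $K$ and $W=\sum_iw_i>0$, choose block $i$ with probability $w_i/W$. Run Algorithm 1 and return $b+WH$. The expected cost is at most $C_1K/W$, and the second moment about $b$ is at most $C_1KW$. Hence $V^{\rm c}(f)\le V(f)\le C_1K^*(f)$.

Finally, let an unbiased procedure for coins have expected cost at most $t$ and second moment about $b$ at most $v>0$. Apply Proposition 2 to the output $\sqrt{t/v}\,(H-b)$, for which $e\le2t$. Multiplying the weights by $\sqrt{v/t}$ gives $K^*(f)\lesssim\sqrt{tv}$. Since $f$ is bounded, bounded variance is equivalent to a bounded second moment. ∎

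## 6 Conclusions

We determined the adaptive minimax error of nested estimation, up to constants, for each continuous outer function. A multilevel estimator with variable resolution attains it. The same functional characterizes efficient unbiased estimation, and for convex functions on an interval it reduces to a square sum of second differences within a sharp factor.

The functional (1) is variational. Our decomposition for convex functions is explicit, but we do not give an efficient way to find a near-optimal one in general. The dependence on $d$ remains to be determined. So do the corresponding results for repeated nesting, and for bounded samples whose means approach the ends of their range.

## References

[1] Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848.

[2] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

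[3] M. Broadie, Y. Du and C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 2011.

[4] L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

[5] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[6] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

[7] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 2019.

[8] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[9] M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

[10] M. Giles and T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 2019.

[11] M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.

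[12] M. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. *Management Science*, 2010.

[13] O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 2011.

[14] Y. Hu, X. Chen and N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

[15] J. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[16] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.

[17] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[18] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[19] T. Rainforth, R. Cornish, H. Yang, A. Warrington and F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

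[20] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[21] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[22] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[23] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[24] N. Vijayan and Prashanth L.A. A policy gradient approach for optimization of smooth risk measures. *UAI*, 2023. arXiv:2202.11046.

[25] M. Talagrand. *The Generic Chaining*. Springer, 2005.

## A Results for the multilevel template

### A.1 Location estimates

We follow the interval-intersection construction of [4]. Consider one coordinate and $N=256d\,4^j$ samples. For $1\le k\le N$, let $I_k$ be the closed interval of radius $\sqrt{8k/N}$ around the median of $k$ group means, each using $\lfloor N/k\rfloor$ samples. By the Chebyshev and Hoeffding inequalities, $I_k$ misses the mean with probability at most $e^{-k/8}$.

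Take the least $k\le N+1$ for which $[-\frac12,\frac12]\cap\bigcap_{l=k}^NI_l$ is nonempty, and return the left endpoint of this set. For each $k\le N$, the error exceeds $\sqrt{32k/N}$ with probability at most $\sum_{l\ge k}e^{-l/8}\le9e^{-k/8}$. For $k>N$, such an error is impossible. A union bound over the coordinates gives
$$\mathbb P\big(2^j|\hat x-\theta|>\sqrt{k/8}\big)\le9d\,e^{-k/8}\qquad\text{for all }k\ge1,$$
which implies (2).

### A.2 Proof of Proposition 1

Generate the variables of all stages in advance, and let $J$ be the last stage executed. The $\Delta_j$ are independent of the $F_j$ and of $J$, and $\mathbb P(J\ge j\mid F_0,F_1,\ldots)=q_j$. Put $s=\sigma(\theta)$ and $t_j=2^js$.

*The increments.* Let $x$ be a level-$j$ location estimate, and let $\bar Y$ be an independent mean of at least $4^j$ samples. Put $Z=2^j|x-\theta|$ and $Z'=2^j|\bar Y-\theta|$, so that $\mathbb EZ'^2\le d$. By (A1),
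$$|L_{j,x}(\bar Y)|\le2^j(1+Z+Z').\tag{4}$$

Suppose that $t_j\ge2$. The tangent $L$ to $h$ at $\theta$ then also satisfies (4). If $Z\le t_j/2$, we have $\sigma\ge s/2\ge2^{-j}$ on the segment from $\theta$ to $x$, and Taylor's theorem gives
$$|L_{j,x}(\bar Y)-L(\bar Y)|\le8\cdot2^jt_j^{-3}(Z^2+ZZ').$$
By (2), (4) and independence, the event $Z>t_j/2$ contributes $O(4^jt_j^{-6})$ to the second moment of this difference. Thus $\|L_{j,x}(\bar Y)-L(\bar Y)\|_{L^2}\lesssim2^jt_j^{-3}$, which tends to zero as $j\to\infty$.

Since $L_{j,x}$ is affine, $\mathbb EL_{j,x}(\bar Y)=\mathbb EL_{j,x}(\theta)$, so the means of the increments telescope. Using (4) for $t_j<4$, we obtain
$$\sum_j\mathbb E\Delta_j=h(\theta),\qquad\|\Delta_j\|_{L^2}\lesssim2^j\min(1,t_j^{-3}).$$

*The second moment.* By (2) and (A2), $\sum_{i:\,2^{-i}>s}\mathbb P(F_i=1)\lesssim1$. At most $\max(0,\log_2t_j)$ indices $i<j$ satisfy $2^{-i}\le s$. Hence
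$$\mathbb Eq_j^{-1}=\prod_{i<j}\big(1+7\,\mathbb P(F_i=1)\big)\lesssim\max(1,t_j^3).$$
It follows that
$$\big\|\mathbf 1\{J\ge j\}\Delta_j/q_j\big\|_{L^2}\lesssim s^{-1}\min(t_j,t_j^{-1/2}).$$
These norms sum to $O(1/s)$. Therefore $\mathbb EH=h(\theta)$ and $\mathbb EH^2\lesssim s^{-2}\le\rho(\theta)^{-2}$.

*The cost.* If $2^{-i}\le\rho(\theta)/2$, then $F_i=0$ requires a location error above $\rho(\theta)/2$. By (2), the probabilities of these events have a bounded sum. Since $\mathbb E8^{-F_i}=(1+7\,\mathbb P(F_i=0))/8$, we get $\mathbb Eq_j\lesssim\min(1,(2^j\rho(\theta))^{-3})$. Hence $\mathbb ET\lesssim\sum_j4^j\,\mathbb Eq_j\lesssim\rho(\theta)^{-2}$. ∎

### A.3 Proof of Proposition 2

**Change of measure.** Let $S_t$ be the sum of the first $t$ samples, and define
$$A_t(x)=\big(t+|S_t-tx|^2\big)^{1/2},\qquad Z_x=\max\Big(|H|,\ \max_{t\le T}A_t(x)\Big)\ge1.$$
Doob's $L^2$ inequality and Wald's second identity [7] give $\mathbb E_xZ_x^2\lesssim e(x)$. Since $A_t(y)\le A_t(x)+t|x-y|$,
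$$Z_y\le Z_x+|x-y|Z_x^2.\tag{5}$$

The density of the stopped observations with respect to $\mathbb P_0$ is $p_x=\prod_{t\le T}\prod_{k\le d}(1+x_kY_{t,k})$. We have $\partial_k\log p_x=(S_{T,k}-Tx_k)/(1-x_k^2)$ and $|\nabla^2\log p_x|\le4T$. Consequently,
$$|\nabla^kp_x|\lesssim A_T(x)^kp_x\quad(k\le2),\qquad|\log(p_y/p_x)|\le2(v+v^2)\quad\text{for }v=|x-y|A_T(x).\tag{6}$$
The same bounds hold at any earlier stopping time.

Let $Q(x,r)=\mathbb P_x(Z_x\ge1/r)$. We claim that there is $\kappa=\kappa(d)\in(0,\frac12)$ such that
$$Q(x,2r)\ge2\kappa\,Q(y,r)\qquad\text{whenever }|x-y|\le r.\tag{7}$$
For $r\ge\frac12$, the left side equals one. Otherwise, let $\tau$ be the minimum of $T$ and the first $t$ with $A_t(y)\ge1/r$. The event $\{Z_y\ge1/r\}$ is determined at time $\tau$, and by (5) it implies $Z_x\ge1/(2r)$. The samples are bounded, so $A_\tau(y)\le1/r+2\sqrt d$. By (6), the likelihood ratio at time $\tau$ is bounded above and below by constants. This proves (7).

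**The scales.** For $i\ge0$, set
$$\sigma_i(x)=\inf\{r+|x-y|:\ y\in\Theta,\ r>0,\ Q(y,r)\ge\kappa^i\}.$$
These functions are 1-Lipschitz, at most one, and nonincreasing in $i$. By (7),
$$Q(x,2r)\ge2\kappa^{i+1}\qquad\text{for }r>\sigma_i(x).\tag{8}$$
In particular $\sigma_i(x)>0$, since $Z_x$ is finite almost surely. The definition gives $Q(x,r)<\kappa^i$ for $r<\sigma_i(x)$, and hence
$$\mathbb P_x\big(Z_x>1/\sigma_i(x)\big)\le\kappa^i.\tag{9}$$
By (8), the decreasing rearrangement of $Z_x$ is at least $1/(3\sigma_i(x))$ on $(2\kappa^{i+2},2\kappa^{i+1})$. Integrating its square gives
$$\sum_i\kappa^i\sigma_i(x)^{-2}\lesssim e(x).\tag{10}$$

**Condition (A1).** We use the regularized distance theorem [22, Chapter VI, Theorem 2]. It states that the distance $\delta$ to a closed subset of a Euclidean space is comparable, outside that set, to a smooth function whose derivatives of order $k$ are $O(\delta^{1-k})$. The constants do not depend on the set.

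The distance from $(x,0)$ to the graph of $\sigma_i$ lies between $\sigma_i(x)/\sqrt2$ and $\sigma_i(x)$. We therefore obtain smooth functions $\tilde\sigma_i$ with $\sigma_i\lesssim\tilde\sigma_i\le\sigma_i$ and $|\nabla^k\tilde\sigma_i|\lesssim\sigma_i^{1-k}$ for $k\le2$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,3]$ and zero on $[4,\infty)$. Put $U_x=A_T(x)^2+H^2\le2Z_x^2$, and define
$$\chi_i(x)=\psi\big(\tilde\sigma_i(x)^2U_x\big),\qquad\chi_{-1}=0,\qquad g_i(x)=\mathbb E_0\big[Hp_x\,(\chi_i(x)-\chi_{i-1}(x))\big].$$
By (9), $\mathbb P_x(\chi_i(x)\ne1)\le\kappa^i$. The Cauchy–Schwarz inequality then gives $\sum_ig_i(x)=m(x)$.

We have $|\nabla U_x|\le2U_x^{3/2}$ and $|\nabla^2U_x|\le2U_x^2$, so $|\nabla^k(\chi_i-\chi_{i-1})|\lesssim\sigma_i^{-k}$ for $k\le2$. The difference $\chi_i-\chi_{i-1}$ vanishes near $x$ unless $U_x\lesssim\sigma_i(x)^{-2}$. For $i\ge1$, it also vanishes near $x$ unless $Z_x>1/\sigma_{i-1}(x)$.

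As $\sigma_i$ is bounded below on $\Theta$, only bounded values of $T$ and $H$ contribute to $g_i$. We may thus differentiate under the expectation, as in [24]. From (6) and (9),
$$|\nabla^kg_i(x)|\le C\kappa^i\sigma_i(x)^{-1-k},\qquad k=0,1,2,$$
with $C=C(d)$. Hence (A1) holds for $w_i=C\kappa^i$ and $h_i=g_i/w_i$.

**The price.** For a constant $\Lambda\ge5$ chosen below, set
$$\rho_i=\frac1\Lambda\min_{0\le l\le i}\frac{\sigma_{l+1}}{i-l+1}.$$
This function is positive, 1-Lipschitz and at most $\sigma_i/\Lambda$. By (10),
$$\sum_iw_i\rho_i^{-2}\le C\Lambda^2\sum_l\sigma_{l+1}^{-2}\sum_{i\ge l}\kappa^i(i-l+1)^2\lesssim\Lambda^2e.$$

**Condition (A2).** Fix $i$ and $x$. Consider an index $j$ with $r=2^{-j}>\sigma_i(x)$ and $G_j\ne\emptyset$, where $G_j$ is defined by $\rho_i$. Let $y$ be a nearest point of $G_j$ to $x$, and put $\delta_j=|x-y|$ and $z_j=\delta_j/r$. We must show that $\sum_je^{-z_j^2}\le1$.

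Since $\Lambda r\le\sigma_i(y)<r+\delta_j$, we have $z_j>4$ and $\delta_j>\sigma_i(x)$. Let $l=l(j)\le i$ be the least index with $\sigma_l(x)<\delta_j$. Then
$$\Lambda(i-l+1)r\le\sigma_{l+1}(y)\le\sigma_l(y)<2\delta_j,\qquad\text{so}\qquad z_j>\tfrac12\Lambda(i-l+1).\tag{11}$$

Consider the event
$$E_j=\Big\{\frac1{4\delta_j}\le Z_y\le\frac1{\Lambda r}\Big\}.$$
Using (8) with index $l$ and (9) with index $l+1$, both at $y$, we get $\mathbb P_y(E_j)\ge\kappa^{l+1}$. On $E_j$, (6) and $z_j/\Lambda>\frac12$ give $|\log(p_x/p_y)|\le6z_j^2/\Lambda^2\le z_j^2/4$. Together with (5), this yields
$$\mathbb P_x(E_j)\ge\kappa^{l+1}e^{-z_j^2/4},\qquad\frac{2^j}{8z_j}\le Z_x\le2^jz_j\quad\text{on }E_j.\tag{12}$$

For every $u>0$,
$$\sum_{j:\ \max(2^j/u,\ u/2^j)\le8z_j}e^{-z_j^2/4}\le\sum_{j\in\mathbb Z}\exp\big(-4^{|j-\log_2u|}/256\big)\le C_0,\tag{13}$$
where $C_0$ is an absolute constant. Fix $l$, and split the indices with $l(j)=l$ into two classes.

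The first class contains those with $l=0$ or $8\delta_j<\sigma_{l-1}(x)$. For $l\ge1$, all their events $E_j$ lie in $\{Z_x>1/\sigma_{l-1}(x)\}$, by (12). Their union thus has $\mathbb P_x$-probability at most $\kappa^{l-1}$, a bound that is trivial for $l=0$. Applying (12), and then (13) with $u=Z_x$, the sum over this class satisfies
$$\sum_je^{-z_j^2/2}\le\kappa^{-l-1}\,\mathbb E_x\sum_je^{-z_j^2/4}\mathbf 1_{E_j}\le C_0\kappa^{-2}.$$

In the second class, $\delta_j\le\sigma_{l-1}(x)\le8\delta_j$. Here (13) with $u=1/\sigma_{l-1}(x)$ bounds the corresponding sum by $C_0$.

Summing over $l$ and using (11), we obtain
$$\sum_je^{-z_j^2}\le2C_0\kappa^{-2}\sum_{k\ge1}e^{-\Lambda^2k^2/8}.$$
This is at most one for a large enough $\Lambda=\Lambda(d)$. ∎

### A.4 Proof of Proposition 3

Let $\mathcal A\subset C(\Theta)^2$ consist of the pairs $(b+wm,\,we)$, where $b\in\mathbb R$, $w\ge0$, and the procedure has bounded $T$ and $H$. This set is convex, because procedures can be mixed at random. Define
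$$U=\inf_{(g,c)\in\mathcal A}\ \sup_x\big(|f(x)-g(x)|+n^{-1/2}c(x)\big).$$
We show that $R^{\rm c}_n(f)\ge U/16$.

**A dual pair.** Let $\mathcal K$ be the set of pairs $(\pi,\nu)$, where $\pi$ is a probability measure on $\Theta$ and $\nu$ is a signed measure with $-\pi\le\nu\le\pi$. It is convex and weak-* compact. The supremum defining $U$ is the maximum over $\mathcal K$ of
$$\int(f-g)\,d\nu+n^{-1/2}\int c\,d\pi.$$

Sion's theorem [21] allows the infimum and maximum to be exchanged for a function that is continuous and affine in each argument, on two convex sets of which one is compact. Hence some $(\pi,\nu)$ makes this expression at least $U$ on all of $\mathcal A$. Varying $b$, taking $w=0$, and letting $w\to\infty$ give, in turn,
$$\nu(\Theta)=0,\qquad\int f\,d\nu\ge U,\qquad\int m\,d\nu\le n^{-1/2}\int e\,d\pi.\tag{14}$$
The last inequality holds for every bounded procedure.

Draw a coin with mean $\theta\sim\pi$, and let $M_t=\mathbb E[(d\nu/d\pi)(\theta)\mid Y_1,\ldots,Y_t]$. This is a martingale with $M_0=0$ and $|M_t|\le1$. For a bounded randomized stopping time $T\ge1$, take $H=\sqrt nM_T/2$ in (14). Optional stopping and rearrangement give
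$$\mathbb EM_T=0,\qquad\mathbb EM_T^2\le4\,\mathbb ET/n.\tag{15}$$
These relations also hold if $T$ may be zero, since that decision depends only on the seed.

**Two populations.** Compare the coin populations $\pi$ and $\pi'=\pi+\nu/4$. Run an algorithm of budget $n$ for at most $N$ steps, and let $T_a$ count its samples from scenario $a$. The likelihood ratio of $\pi'$ to $\pi$ for these observations is $\prod_a(1+M^a_{T_a}/4)$, where $M^a$ is the martingale of scenario $a$.

Under $\pi$, the seed and the other scenarios' samples are independent of scenario $a$. Hence $T_a$ is a bounded randomized stopping time for that scenario, and (15) applies. Since $-\log(1+u)\le-u+u^2$ for $|u|\le\frac14$, the Kullback–Leibler divergence of the law under $\pi$ from the law under $\pi'$ is at most
$$\frac1{16}\sum_a\mathbb E(M^a_{T_a})^2\le\frac1{4n}\sum_a\mathbb ET_a\le\frac14.$$

By Pinsker's inequality [8], the total variation distance is at most $\frac12$. Letting $N\to\infty$ extends this bound to the output. The two targets differ by at least $U/4$, so under one of the populations the error is at least $U/8$ with probability at least $\frac14$. Therefore $R_n^{\rm c}(f)\ge U/16$. ∎

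## B Convex outer functions

Throughout this appendix, $B(x,r)=[x-r,x+r]$.

### B.1 Proof of Lemma 1

Consider a block and two points at distance $r$. If $r\le\sigma(x)/2$, then $|h(x)-h(y)|\le4r\sigma(x)^{-2}$. Otherwise $\sigma(x)<2r$ and $\sigma(y)<3r$, so $|h(x)-h(y)|\le2r\sigma(x)^{-2}+3r\sigma(y)^{-2}$. Summing over a decomposition gives $\omega(r)\le2\varepsilon+5rK$, which proves the first claim.

For the second, let $\theta=X_M$, and let $\mathbb E_k$ denote expectation given the past before step $k$. Define
$$\phi_k=\frac{\xi_k^2-p_k}{r_k\sqrt{p_k}},$$
with $\phi_k=0$ if $p_k=0$. The walk is a martingale with $|\theta-X_k|\le r_k/3$. Also,
$$\mathbb E_k\phi_k=\mathbb E_k[\phi_k\theta]=0,\qquad\mathbb E_k|\phi_k|\le2/r_k.$$

Suppose that $p_k>0$, and write $x=X_{k-1}$ and $r=r_k$. Given a jump at step $k$, Jensen's inequality shows that the mean of $f(\theta)$ is at least $f(x)+r\beta(x,r)/2$. Given no jump, this mean is at most the average of $f(x\pm r/3)$, and hence at most $f(x)+r\beta(x,r)/6$. Therefore
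$$\mathbb E_k[\phi_kf(\theta)]\ge\tfrac13\sqrt{p_k}(1-p_k)\beta(x,r)\ge\tfrac16\sqrt{p_k}\,\beta(x,r).\tag{16}$$

Now take a block, and put $u=\sigma(\theta)$ and $v_k=r_k\sqrt{p_k}$. If $\sigma(x)\ge4r$, then $u\asymp\sigma(x)$ and $u\ge r$. Subtracting the tangent at $x$ gives $|\mathbb E_k[\phi_kh(\theta)]|\lesssim r\sigma(x)^{-3}$.

If $\sigma(x)<4r$, then $u<6r$ and
$$|\phi_kh(\theta)|\le\frac1{ru}+\frac{\xi_k^2}{v_ku}\le\frac1{ru}+\frac{\xi_k^2}{v_k^2}+\frac{\mathbf 1\{u<v_k\}}{v_ku}.$$
The middle term has conditional mean $r^{-2}\le6\,\mathbb E_k[1/(ru)]$. In both cases,
$$|\mathbb E_k[\phi_kh(\theta)]|\lesssim\mathbb E_k\Big[\frac{r_k\mathbf 1\{r_k\le u\}}{u^3}+\frac{\mathbf 1\{u<6r_k\}}{r_ku}+\frac{\mathbf 1\{u<v_k\}}{v_ku}\Big].$$

Along every path, the $r_k$ and the nonzero $v_k$ decrease by a factor of at least four. Each of the three terms therefore sums over $k$ to $O(u^{-2})$. For any decomposition of $f$, it follows that
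$$\sum_k\mathbb E[\phi_kf(\theta)]\lesssim K+\varepsilon\sum_kr_k^{-1}\lesssim K+\sqrt n\,\varepsilon.$$
Combining this with (16) proves the claim. ∎

### B.2 Proof of Lemma 2

For $n<16$ or $\Gamma_n(f)=0$, a constant approximation suffices. Otherwise, rescale $f$ so that $\Gamma_n(f)=\frac14$. Put $\delta=n^{-1/2}$, $J=\lfloor\log_2(1/\delta)\rfloor$ and $\ell=\ell_n$. We construct a decomposition with bias $O(\delta)$ and price $O(\sqrt\ell)$.

**Splitting $f$.** On the two end intervals of length $\delta$, replace $f$ by its tangent continuation from the inside. The resulting convex function $\tilde f$ is $(\omega(\delta)/\delta)$-Lipschitz and lies within $2\omega(\delta)$ of $f$. Its second derivative is a measure $\mu\le f''$ of mass at most $\frac12$.

If $4r\le D(x)$, then $\mu(B(x,2r))\le2\beta(x,4r)$. Bounding the two largest scales by the total mass, we get, for every $x$,
$$\sum_{j\le J:\ 2^{-j}\le D(x)}\mu(B(x,2^{1-j}))^2\lesssim1.\tag{17}$$

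Let $\iota_t=1$ for $t\ge0$ and $\iota_t=-1$ for $t<0$. Then $\tilde f(x)$ equals $\int(\iota_t(x-t))_+\,d\mu(t)$ plus an affine function of bounded slope. The affine part has price $O(1)$, using $\sigma=\rho=1$.

Fix a smooth $\varphi\ge0$, supported in $[\frac1{16},\frac14]$, with $\sum_{j\in\mathbb Z}2^{-j}\varphi(2^ju)=u_+$. Expand each hinge in this way and discard the levels $j>J$. This adds $O(\delta)$ to the bias.

At level $j$, write $r=2^{-j}$. The term for $t$ vanishes on $\Theta$ if $D(t)\le r/16$. The terms with $r/16<D(t)<2r$ combine into a multiple of a block with $\sigma=\rho=r/8$, whose price is at most a constant times their $\mu$-mass. Each $t$ occurs at no more than five such levels, so their total price is $O(1)$.

For the remaining terms, partition $\Theta$ at each level into cells $I$ of length $r/256$, with centres $c_I$. Let $m_I=\mu\{t\in I:D(t)\ge2r\}$, and discard the cells with $m_I=0$. The contribution $g_I$ of a cell satisfies $|g_I^{(k)}|\lesssim m_Ir^{1-k}$ for $k\le2$, and is supported in
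$$F=\{x:\ r/20\le|x-c_I|\le r/3\}.$$

**A block for each cell.** Choose $a_I\ge1$ and put $s=r/a_I$. Let $F'$ be the closed $(r/64)$-neighbourhood of $F$, and let $G(u)=\min(u,\sqrt{ru})$. For a small absolute constant $c\le\frac14$, set
$$\sigma(x)=\min\{1,\ s+\operatorname{dist}(x,F)\},\qquad\rho(x)=c\big(s+G(\operatorname{dist}(x,F'))\big).$$
Both functions are 1-Lipschitz, and $\rho\le\sigma$. Condition (A1) holds for $h=g_I/w_I$ with a suitable $w_I\asymp m_Irs$.

To check (A2), let $u\le1$ be dyadic with $u>\sigma(x)$, and suppose that $\rho(y)\ge u$. Then $G(\operatorname{dist}(y,F'))\ge u/(2c)$ and $\operatorname{dist}(x,F)<u$. It follows that
$$\frac{|x-y|}u\ge\frac r{64u}+\frac1{4c}\max\Big(1,\frac ur\Big).$$
The sum in (A2) is therefore $O(e^{-1/(16c^2)})$, which is at most one for small $c$.

Fix $x$. Call a cell *near* if $|x-c_I|\le r/2$, and a *ring cell* if in addition $|x-c_I|\ge r/64$. The contribution $w_I\rho(x)^{-2}$ of a ring cell is $O(m_Ia_I)$. For any other cell it is
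$$O\Big(\frac{m_I}{a_I}\cdot\frac r{r+|x-c_I|}\Big).$$
The cells that are not near contribute $O(1)$ in total, because each $t$ contributes a geometric series in $r/|x-t|$. The total at $x$ is thus at most a constant times
$$1+\sum_{I\text{ near}}\frac{m_I}{a_I}+\sum_{I\text{ ring}}m_Ia_I.\tag{18}$$

**Choosing $a_I$.** Define
$$P_I=\mu(B(c_I,r))\ge m_I,\qquad Q_I=\mu\{t:\ r/128\le|t-c_I|\le r\}.$$
Call $I$ *isolated* if $P_I\ge1/J$ and $Q_I\le P_I^{3/2}$. Set $a_I=\max\{1,1/(P_I\sqrt\ell)\}$ for isolated cells, and $a_I=1$ for all others. This choice does not depend on $x$.

Each level has $O(1)$ near cells. A near cell satisfies $r\le D(x)$ and $B(c_I,r)\subset B(x,2r)$. If also $|x-c_I|\ge r/256$, the cell lies in $\{t:r/512\le|t-x|\le r\}$, and these sets have bounded overlap across levels. Using (17), we obtain
$$\sum_{I\text{ near}}P_I^2\lesssim1,\qquad\sum_{I\text{ near},\ |x-c_I|\ge r/256}m_I\lesssim1.\tag{19}$$

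**The ring sum.** Let $I$ be an isolated ring cell at level $j$. Then $\mu(B(x,r/128))\le Q_I\le P_I^{3/2}$. Hence every near cell $I'$ at level $j+8$ or finer has $P_{I'}\le P_I^{3/2}$. Isolated cells have $P_I\in[1/J,\frac12]$, so there are only $O(\ell)$ isolated ring cells. Each satisfies $m_Ia_I\le m_I+\ell^{-1/2}$. With (19), the ring sum in (18) is $O(\sqrt\ell)$.

**The near sum.** Isolated cells have $m_I/a_I\le\sqrt\ell\,P_I^2$, and contribute $O(\sqrt\ell)$ by (19). Cells with $P_I<1/J$ contribute $O(1)$, since there are $O(J)$ near cells. Cells with $|x-c_I|\ge r/256$ contribute $O(1)$ by (19).

The remaining cells have $|x-c_I|<r/256$ and $Q_I>P_I^{3/2}$. Group them by the dyadic $p$ for which $P_I\in(p/2,p]$, and let $I_0$ be a coarsest cell of one group. The set defining $Q_I$ lies in $\{t:r/256\le|t-x|\le2r\}$, so these sets have bounded overlap. For cells at least two levels finer than $I_0$, they also lie in the interval defining $P_{I_0}$.

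The corresponding $Q_I$ therefore sum to $O(p)$. Hence the group has $O(p^{-1/2})$ cells and contributes $O(\sqrt p)$. Summing over $p$ gives $O(1)$.

Thus (18) is $O(\sqrt\ell)$ for every $x$. ∎

### B.3 Proof of Corollary 2

Let $K_1=4$, $K_{i+1}=36K_i^3$, $k_0=0$ and $k_i=K_1+\cdots+K_i$. Generation one consists of the point $0$. A point $x$ of generation $i$ has as its children the point $x$ itself and the points $x\pm4^{-k}$ for $k_{i-1}<k\le k_i$. Thus generation $i$ consists of distinct multiples of $4^{-k_{i-1}}$.

For each point $x$ of generation $i$, spread mass $K_i^{-1/2}$ uniformly over $B(x,4^{-k_i})$. Let $\mu$ be the sum of all these measures. The children of $x$ have total mass at most $3K_iK_{i+1}^{-1/2}=K_i^{-1/2}/2$. Hence $x$ and its descendants carry mass at most $2K_i^{-1/2}$, all within distance $4^{-k_{i-1}}/3$ of $x$.

In particular, $\mu$ has no atoms and has mass at most one. The function $f(x)=\int(x-t)_+\,d\mu(t)$ is therefore convex, 1-Lipschitz and continuously differentiable.

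Let $N$ be the largest index with $4^{-k_N}\ge n^{-1/2}$. Since $\log k_i\asymp3^i$, we have $N\asymp\ell_n$ for large $n$.

**An upper bound on $\Gamma_n(f)$.** Let $4^{-k_i}<r\le4^{-k_{i-1}}$. An interval of radius $r$ meets the descendant masses of $O(1)$ points of generation $i$. Each earlier generation $l$ has density at most $K_l^{-1/2}4^{k_l}$. Hence
$$\beta(x,r)\le\mu(B(x,r))\lesssim K_i^{-1/2}+\sum_{l<i}K_l^{-1/2}4^{k_l}r.$$
There are $2K_i$ dyadic scales in this range. Over all scales $r\ge n^{-1/2}$, the first term thus has Euclidean norm $O(\sqrt{N+1})$. The term with index $l$ has norm $O(K_l^{-1/2})$, and these norms are summable. Therefore $\Gamma_n(f)\lesssim\sqrt{\ell_n}$.

**A lower bound on $R_n(f)$.** Apply Lemma 1 with $X_0=0$ and $r_k=4^{-k}$ for $k\le k_N$. During the stage $k_{i-1}<k\le k_i$, use $p_k=1/K_i$ until the first jump of that stage, and $p_k=0$ for the rest of it. Stage $i$ starts at a point $x$ of generation $i$, where $\beta(x,r_k)\ge K_i^{-1/2}/2$ for every $k$ in the stage.

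At each step, the probability that the current stage has had no earlier jump is at least $(1-1/K_i)^{K_i}\ge\frac14$. Each stage therefore contributes at least $\frac18$ to the sum in Lemma 1. By Theorem 1, $\sqrt nR_n(f)\gtrsim N\asymp\ell_n$.

Combining the two bounds with Corollary 1 gives
$$\ell_n\lesssim\sqrt n\,R_n(f)\lesssim\sqrt{\ell_n}\,\Gamma_n(f)\lesssim\ell_n,$$
which proves both claims. ∎

## C Unbiased estimation

**Proof of Lemma 3.** Apply Proposition 3 with $\eta=1/n$. This gives $b_n$, $w_n$ and procedures such that $b_n+w_nm_n\to f$ uniformly and $w_ne_n\le S_n:=16S+n^{-1/2}$. Since $T\ge1$, both $w_n$ and $w_n|m_n|$ are at most $S_n$. In particular, $b_n$ is bounded.

For a nonempty finite word $s$ over $\{-1,1\}^d$, let $\mathbb P_x(s)$ be the probability that the sample stream begins with $s$. Conditioning on this event, define
$$a_n(s)=w_n\,\mathbb P(T=|s|\mid s),\qquad u_n(s)=w_n\,\mathbb E[H\mathbf 1\{T=|s|\}\mid s].$$
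These numbers do not depend on $x$. With $0/0=0$, the Cauchy–Schwarz inequality gives
$$\sum_s\mathbb P_x(s)\Big(|s|\,a_n(s)+\frac{u_n(s)^2}{a_n(s)}\Big)\le S_n.\tag{20}$$

For each fixed $s$, both sequences are bounded. Along a diagonal subsequence, $b_n$, $w_n$, $a_n(s)$ and $u_n(s)$ converge to limits $b$, $w$, $a(s)$ and $u(s)$. By Fatou's lemma, the limits satisfy (20) with right side $16S$. In particular, $u(s)=0$ whenever $a(s)=0$.

Inequality (20) also gives the uniform tail bounds
$$\sum_{|s|>t}\mathbb P_x(s)a_n(s)\le\frac{S_n}t,\qquad\sum_{|s|>t}\mathbb P_x(s)|u_n(s)|\le\frac{S_n}{\sqrt t}.$$
We may therefore pass to the limit in both series, obtaining
$$\sum_s\mathbb P_x(s)a(s)=w,\qquad\sum_s\mathbb P_x(s)u(s)=f(x)-b.$$

If $w=0$, then $f$ is constant and the claim is immediate. Otherwise, the values $a(s)/w$ sum to at most one over the prefixes of any stream. Draw a uniform seed, stop at the first prefix $s$ where their running sum exceeds the seed, and return $u(s)/a(s)$. The first identity shows that this procedure stops almost surely. The second gives $f=b+wm$, and the limiting form of (20) gives $we\le16S$. ∎
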